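# The Price of the Aspect Ratio for k-means with Outliers in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means with outliers problem asks for $k$ centers that minimize the clustering cost after $z$ of the $n$ data points are discarded. Huang et al. (2024) gave a sampling algorithm that opens $O(k/\epsilon)$ centers, discards $(1+\epsilon)z$ points, and finds a constant approximation with constant probability, in time independent of the aspect ratio $\Delta$. We show that the dependence on $\Delta$ returns when the approximation must hold in expectation, as it does for $k$-means++. For sufficiently large constant ratios, we determine this dependence up to constant factors in the distance-query model.

Let $2\le k\le z\le n/64$ and $\epsilon\le1$, and let $\log\Delta$ exceed a large constant times $k+\log n$. An algorithm that measures distances only to its own centers needs $\Theta(\min\{\frac{\log\Delta}{\epsilon},\sqrt{z\log\Delta},z\})$ centers. An arbitrary algorithm with $ck/\epsilon\le\epsilon z$ centers, for a large constant $c$, needs $\Theta((nk+\frac{kz}{\epsilon})\min\{1,\frac{\log\Delta}{\epsilon z}\})$ queries. With no bound on $\Delta$ and $m\ge k$ centers, where $\epsilon z+m\le n/32$, the complexity is $\Theta(nk+\frac{kz^2}{\epsilon z+m})$, and a zero-error algorithm attains it. The lower bounds hold on Euclidean inputs. The upper bounds hold in every metric, with computation between queries not charged.

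## 1. Introduction

Among clustering objectives, $k$-means is widely used but easily distorted, because a few remote points can dominate a sum of squared distances. The outlier formulation of Charikar et al. (2001) lets a solution ignore a prescribed number of points.

**The $k$-means with outliers.** Let $X$ be a set of $n$ points. For a set $C$ of centers, let $\mathrm{cost}_t(C)$ be the sum of the squared distances from $X$ to $C$ after the $\lfloor t\rfloor$ largest terms are deleted. The goal is to approximate $OPT=\min_{|C|\le k}\mathrm{cost}_z(C)$.

Constant approximations exist in polynomial time (Krishnaswamy et al., 2018). Faster algorithms relax the number of centers or outliers. Bhaskara et al. (2019) and Grunau & Rozhoň (2022) sample from truncated distances, and their search for the truncation level costs a factor $\log(n\Delta)$. Here $\Delta$ is the largest pairwise distance divided by the smallest. The Fast-Sampling algorithm of Huang et al. (2024) avoids this search. With constant probability, it finds a 4-approximation in Euclidean space with $O(k/\epsilon)$ centers and $(1+\epsilon)z$ outliers, evaluating $O(nk/\epsilon)$ distances. If all optimal clusters have at least $3z$ points, then $O(k)$ centers and $z$ outliers suffice.

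On the negative side, Mettu & Plaxton (2004) proved that $\Omega(nk)$ distance queries are needed without outliers. Grunau & Rozhoň (2022) proved a bound of $\Omega(nk^2/z)$ with $O(z)$ outliers, when $k\log k\ll z\ll n$. They also observed a bound of $\Omega(z^2)$ with exactly $z$ outliers, using an example of Indyk (1999). None of these bounds grows with $\Delta$.

In this paper, we ask whether independence of $\Delta$ survives when constant success probability is strengthened to a bound on the expected cost. Without outliers it survives at no cost: $2k$ steps of $k$-means++ (Arthur & Vassilvitskii, 2007) have expected cost $O(OPT)$ on every input (Wei, 2016). We show that outliers change the answer.

A *$(\rho,m,\epsilon)$-algorithm* accesses $X$ through distance queries and always returns at most $m$ points of $X$. It must satisfy
$$\mathbb E[\mathrm{cost}_{(1+\epsilon)z}(C)]\le\rho\cdot OPT$$
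on every input of aspect ratio at most $\Delta$, and it may know $\Delta$. We call it *sampling-based* if every query has an endpoint among the returned centers. Both $k$-means++ and Fast-Sampling query distances in this way.

**Theorem 1.1.** *Let $2\le k\le z\le n/4$ and $0\le\epsilon\le1$. If $\Delta\ge2\rho n$, every sampling-based $(\rho,m,\epsilon)$-algorithm has*
$$m\ge\min\left\{\frac{\ln\Delta}{4\epsilon},\ \sqrt{\frac{z\ln\Delta}{8}},\ \frac z2\right\}.$$
*If also $n\ge(3k+1)z$, then $m\ge\min\{\log_7\Delta,z/2\}$ even when the guarantee is required only on inputs whose optimal clusters have at least $3z$ points.*

*Conversely, for every $\Delta$, a sampling-based algorithm achieves $\rho=O(1)$ with $O(\min\{\Lambda/\epsilon,\sqrt{z\Lambda},z\})$ centers, where $\Lambda=k+\lceil\ln\Delta\rceil$.*

The next bound applies to arbitrary adaptive queries.

**Theorem 1.2.** *Let $2\le k\le m$, $1\le z\le n/2$, $\epsilon\ge0$ and $s=\epsilon z+m\le n/32$. Suppose that $\Delta\ge2\rho n$ and $\ln\Delta\ge32ms/z$. Then every $(\rho,m,\epsilon)$-algorithm makes*
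$$\Omega\left(\Big(nk+\frac{kz^2}{s}\Big)\min\Big\{1,\frac{\ln\Delta}{s}\Big\}\right)$$
*queries in expectation on some Euclidean input of aspect ratio at most $\Delta$.*

To match this bound, we spend queries on pairs of points that are not centers. These queries certify that no cluster has been overlooked.

**Theorem 1.3.** *For all $1\le k\le m\le n$, $0\le z\le n$ and $\epsilon\ge0$, there is an algorithm that returns at most $m$ centers, always satisfies $\mathrm{cost}_{(1+\epsilon)z}(C)=O(OPT)$, and makes $O(nk+\frac{kz^2}{\epsilon z+m})$ queries in expectation.*

**Theorem 1.4.** *For $k\le z\le n/4$ and $0<\epsilon\le1$, there is an $(O(1),O(k/\epsilon),\epsilon)$-algorithm whose expected number of queries is*
$$O\left(\Big(nk+\frac{kz}{\epsilon}\Big)\min\Big\{1,\frac{k+\ln\Delta}{\epsilon z}\Big\}\right).$$

Theorems 1.2 and 1.3 match when $\Delta$ is unrestricted. Theorems 1.2 and 1.4 match in the setting of Fast-Sampling. Precisely, take $k\ge2$, $z\le n/64$ and $m=ck/\epsilon\le\epsilon z$ for a large constant $c$, and let $\ln\Delta$ exceed a large constant times $k+\ln n$.

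*Table 1. Query bounds for constant approximation, under the parameter conditions given in the text.*

| Result | Guarantee | Centers | Outliers | Queries |
|---|---|---|---|---|
| Grunau & Rozhoň (2022) | constant probability | $k$ | $O(z)$ | $\Omega(nk^2/z)$ |
| Grunau & Rozhoň (2022) | constant probability | $k$ | $z$ | $\Omega(z^2)$ |
| Huang et al. (2024) | constant probability | $O(k/\epsilon)$ | $(1+\epsilon)z$ | $O(nk/\epsilon)$ |
| This paper | expectation | $\Theta(k/\epsilon)$ | $(1+\epsilon)z$ | $\Theta((nk+\frac{kz}\epsilon)\min\{1,\frac{\log\Delta}{\epsilon z}\})$ |
| This paper | expectation for all $\Delta$, or zero error | $m$ | $(1+\epsilon)z$ | $\Theta(nk+\frac{kz^2}{\epsilon z+m})$ |

For an example within this setting, take $k=2$, $z=n/64$ and $\epsilon=\Theta(n^{-1/2})$. Constant success probability costs $O(n)$ queries for every $\Delta$ (Appendix A). A guarantee in expectation costs $\Theta(n\min\{\log\Delta,\sqrt n\})$. To our knowledge, these are the first query lower bounds for the problem that grow with the aspect ratio. They do not conflict with the theorems of Huang et al., which assert constant success probability.

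Appendix A discusses the consequences for the different relaxations.

## 2. Preliminaries

The points of $X$ are distinct and lie in a metric space with distance $\mathrm{dist}$. We write $d(p,q)=\mathrm{dist}(p,q)^2$, $d(p,C)=\min_{c\in C}d(p,c)$ and $d(A,C)=\sum_{p\in A}d(p,C)$. A query returns the distance between two distinct points of $X$. We assume that $\rho\ge1$ and that $\epsilon z$ is an integer.

Fix an optimal solution $C^*=\{c_j^*\}$, with clusters $P_j^*$, outliers $Z^*$ and inliers $N=X\setminus Z^*$. Let $OPT_j=d(P_j^*,\{c_j^*\})$. Our upper bounds allow $C^*$ to lie anywhere in the ambient space. Our lower bounds hold even if it must lie in $X$.

For nonnegative numbers $v_i$ and an integer $t\ge0$, the sum left after deleting the $t$ largest numbers equals
$$\int_0^\infty\big(|\{i:v_i>\tau\}|-t\big)_+\,d\tau. \tag{1}$$

**Lemma 2.1.** *If $k\le z\le n/4$, every nonempty $C\subseteq X$ satisfies $d(X,C)\le8\Delta^2\,OPT$.*

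*Proof.* Scale the smallest distance to 1. Each optimal cluster has at most one point at distance less than $1/2$ from its center. Hence $OPT\ge(n-z-k)/4\ge n/8$, while $d(X,C)\le n\Delta^2$. □

## 3. Lower Bounds for k-means with Outliers

We run the algorithm on a base instance and then plant small clusters where it has not looked. Overlooking them costs a factor $\Delta^2/n$, so the algorithm must make this event very unlikely. The proofs are in Appendix B.

### 3.1. Sampling-Based Algorithms

A *partition instance* divides $X$ into classes, with distance 1 inside a class and distance $\Delta$ between classes. It is Euclidean: map $x$ to $\frac1{\sqrt2}e_x+\sqrt{(\Delta^2-1)/2}\,f_{\mathrm{class}(x)}$, where all the vectors $e_x$ and $f_j$ are orthonormal.

Let $H_1,\dots,H_r$ be disjoint subsets of a base partition instance, with union $H$. The *planted instance* moves each $H_i$ into a new class of its own. A run on the base instance *misses* these sets if:

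1. no returned center lies in $H$;
2. no query has both endpoints in the same $H_i$;
3. no query with an endpoint in $H$ is answered 1.

**Lemma 3.1.** *Suppose that the planted instance consists of $z$ singletons outside $H$ and at most $k$ other classes, and that $|H|>\epsilon z+m$. Then it has $OPT\le n$. If a run on the base instance misses, the run on the planted instance with the same random bits has $\mathrm{cost}_{(1+\epsilon)z}(C)\ge\Delta^2$.*

Suppose $H$ is chosen among singletons and the algorithm is sampling-based. Then condition 1 implies the other two. This leads to the lower bounds of Theorem 1.1.

### 3.2. Arbitrary Algorithms

A general algorithm can query an arbitrary graph. We need a lower bound on the probability of missing that remains valid when this probability is exponentially small, so a union bound does not suffice.

**Lemma 3.2.** *Let $G$ be a graph with $M$ vertices and at most $q$ edges, and let $F$ be a set of at most $f$ vertices. Let $h=rb\le M/2$ for positive integers $r,b$, and suppose that*
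$$\phi:=f+24qb/M\le M/8.$$
*Choose disjoint $b$-sets $H_1,\dots,H_r$ uniformly at random. With probability at least $\exp(-4h\phi/M)$, each $H_i$ is independent in $G$ and disjoint from $F$.*

Planting among singletons gives the term $kz^2/s$ of Theorem 1.2. For the term $nk$, we plant among $\Theta(k)$ large random classes. This layout of large and small classes is the one used by Grunau & Rozhoň (2022). The next lemma controls condition 3 for it.

**Lemma 3.3.** *Assign each point of a set $V\subseteq X$ independently and uniformly to one of $K$ classes, and make the other points singletons. If an algorithm makes at most $Q$ queries in expectation, the expected number of points that receive an answer 1 is at most $8Q/K$.*

## 4. Matching Algorithms for k-means with Outliers

We make no attempt to optimize the constants in this section. The proofs are in Appendix C.

### 4.1. The Capped-Sampling Algorithm

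The upper bound of Theorem 1.1 uses the rule of Huang et al. (2024), with the probability sum set to $2z$. Given a nonempty $C\subseteq X$ with $|X\setminus C|\ge2z$, continuity gives a $\theta>0$ such that the weights $w(x)=\min\{d(x,C),\theta\}$ sum to $2z\theta$. A *capped step* adds the point $x$ to $C$ with probability $w(x)/(2z\theta)$.

Call $P_j^*$ *bad* if $d(c_j^*,C)>9\,OPT_j/|P_j^*|$. The next lemma adapts the arguments of Aggarwal et al. (2009) and Huang et al. to this rule in a general metric.

**Lemma 4.1.** *Let $0<\alpha\le1$. If $\mathrm{cost}_{(1+\alpha)z}(C)>40\,OPT$, a capped step decreases the number of bad clusters with probability at least $\alpha/64$.*

### 4.2. The Certified-Peeling Algorithm

Our zero-error algorithm builds on the successive sampling of Mettu & Plaxton (2004), which Chen et al. (2018) adapted to outliers. The new ingredient is a test in each round. The points are split into random groups, and the first group serves as the sample. A point is *certified* if the sample is at least as close to it as every other member of its own group. Chang (2017) used random pairings for a related purpose, to certify a solution to metric 1-median.

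**Algorithm 1** Certify$(U,g)$

Input: A set $U$ and an integer $g\ge2$ with $|U|\ge2g$.

1. Order $U$ randomly and form $\lfloor|U|/g\rfloor$ consecutive groups of size $g$. Let $S$ be the first group.
2. Let $T$ be the set of grouped points $x$ with $d(x,S)\le d(x,G_x\setminus\{x\})$, where $G_x$ is the group of $x$.
3. If $|T|<|U|/4$, go to step 1. Otherwise return $(S,T)$.

**Lemma 4.2.** *Algorithm 1 makes $O(g|U|)$ queries in expectation. For every output and every set $C'$ of at most $k$ centers, all but at most $k|U|/g$ points $x\in T$ satisfy $d(x,S)\le4d(x,C')$.*

While many points remain, groups of size $O(k)$ suffice, because the exceptional points can be charged to other inliers. Once $O(k+z)$ points remain, we enlarge the groups so that the exceptions fit into a budget of $u$ extra outliers.

**Algorithm 2** Certified-Peeling$(X,k,z,u)$

Input: An instance $(X,k,z)$ and an integer $0\le u\le z$.

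1. Set $U=X$ and $n_0=64(k+z)$.
2. While $|U|>n_0$: compute $(S,T)=$ Certify$(U,32k)$, and remove from $U$ the $\lceil|U|/8\rceil$ points of $T$ closest to $S$.
3. Set $g=\lceil4kn_0/u\rceil$, with $g=\infty$ if $u=0$. While $|U|\ge2g$: compute $(S,T)=$ Certify$(U,g)$, and remove $T$ from $U$.
4. The *anchor* $a(x)$ of a removed point is its nearest point in the sample of its round. For the remaining points, set $a(x)=x$.
5. Query all pairs of anchors. Set $\widetilde{\mathrm{dist}}(x,x)=0$, and for $x\ne y$ set
$$\widetilde{\mathrm{dist}}(x,y)=\mathrm{dist}(x,a(x))+\mathrm{dist}(a(x),a(y))+\mathrm{dist}(a(y),y).$$
6. Return $C_0,Z_0\subseteq X$ minimizing $\tilde d(X\setminus Z_0,C_0)$ subject to $|C_0|\le k$ and $|Z_0|\le z+u$, where $\tilde d=\widetilde{\mathrm{dist}}^{\,2}$.

The function $\widetilde{\mathrm{dist}}$ is a metric that dominates $\mathrm{dist}$. It is completely known after step 5, so step 6 makes no queries. Any deterministic constant-factor solver could replace the exact minimization.

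**Lemma 4.3.** *Algorithm 2 makes $O(|X|k+k(k+z)^2/(k+u))$ queries in expectation. Let $\gamma=4232$. In every run, the following holds for every set $C'$ of at most $k$ centers and every $A\subseteq X$ with $|X\setminus A|\le z$. There are $A'\subseteq A$ and $\tilde C\subseteq X$ with $|A\setminus A'|\le u$ and $|\tilde C|\le k$ such that*
$$\tilde d(X\setminus Z_0,C_0)\le\tilde d(A',\tilde C)\le\gamma\,d(A,C').$$

Theorem 1.3 follows by placing any spare centers on discarded points.

### 4.3. The Sample-and-Peel Algorithm

For bounded $\Delta$, we run Algorithm 2 on a uniform sample. The sample is too small to estimate the number of outliers within a factor $1+\epsilon$. We therefore also cover the dense parts of $Z_0$, using a density net in the sense of Chan et al. (2006).

**Algorithm 3** Sample-and-Peel$(X,k,z,\epsilon,\Delta)$

1. Set $\Lambda=k+\lceil\ln\Delta\rceil$ and $p=12\Lambda/(\epsilon z)$. If $p\ge1$, return the centers of Certified-Peeling$(X,k,z,\epsilon z)$.
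2. Put each point into $Y$ independently with probability $p$. Set $z'=\lceil2pz\rceil$ and $b=\lceil\Lambda/k\rceil$.
3. Compute $(C_0,Z_0)=$ Certified-Peeling$(Y,k,z',\Lambda)$, and set $C_1=\emptyset$.
4. If $|Z_0|\ge b$, take for each $x\in Z_0$ the smallest closed ball around $x$ in $(Z_0,\widetilde{\mathrm{dist}})$ with at least $b$ points. Scan these balls by increasing radius. Keep a ball, and add its center to $C_1$, if it is disjoint from all balls kept so far.
5. Return the set $C$ consisting of $C_0\cup C_1$ and one arbitrary point of $X$.

**Lemma 4.4.** *If $|Y\cap Z^*|\le z'$, then after at most $2\Lambda$ points are deleted from $Y\cap N$, the rest has cost at most $17\gamma\,d(Y\cap N,C^*)$ with respect to $C$.*

To transfer this bound to $X$, order each $P_j^*$ by distance from $c_j^*$. The points that any solution serves poorly lie in a prefix of this order. This lets us avoid a union bound over solutions.

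**Lemma 4.5.** *With probability at least $1-\Delta^{-2}$, every choice of possibly empty prefixes $B_j\subseteq P_j^*$ satisfies*
$$\sum_j|B_j|\le\frac2p\Big(\sum_j|B_j\cap Y|+4\Lambda\Big).$$

Together with Lemma 2.1, these lemmas give Theorem 1.4.

## 5. Conclusion

For $k$-means with outliers, a guarantee in expectation costs more than constant success probability, and the aspect ratio determines how much. Sampling-based algorithms pay in centers. General algorithms pay in queries, until certifying the answer becomes equally cheap. Two questions remain open here: the exact complexity for bounded $\Delta$ with $o(k/\epsilon)$ centers, and whether the query bounds of Theorems 1.3 and 1.4 can be matched in running time.

## A. Discussions on the Query Bounds

Huang et al. (2024, Appendix A) list six relaxations and mark the lower bounds for four of them as unknown. For guarantees that hold in expectation for all $\Delta$, or with zero error, Theorems 1.2 and 1.3 give the tight bounds in Table 2. We do not claim these lower bounds for constant success probability, or for algorithms that work directly with coordinates.

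*Table 2. Query complexity with unrestricted $\Delta$, for $k\ge2$, $1\le z\le n/2$ and $\epsilon z+m\le n/32$.*

| Centers $m$ | Outliers | Queries |
|---|---|---|
| $k$ or $O(k)$ | $z$ | $\Theta(nk+z^2)$ |
| $k$ | $2z$ | $\Theta(nk)$ |
| $k$ or $O(k)$ | $(1+\epsilon)z$ | $\Theta(nk+z\min\{z,k/\epsilon\})$ |
| $\Theta(k/\epsilon)$ | $(1+\epsilon)z$ | $\Theta(nk+z\min\{\epsilon z,k/\epsilon\})$ |

**The ratio of Fast-Sampling in expectation.** Fix $\delta>0$ and a Euclidean input. Take the union of $O(\log(\gamma/\delta))$ independent runs of Fast-Sampling and the $k$ centers of Theorem 1.3. By Theorem 1.1 of Huang et al., the cost exceeds $4\,OPT$ with probability at most $\delta/\gamma$, and it never exceeds $\gamma\,OPT$. The expected ratio is therefore at most $4+\delta$, with $O(k/\epsilon)$ centers and $O(nk/\epsilon)$ queries. By Table 2, this query count is optimal when $z=\Theta(n)$ and $k/\epsilon=O(\epsilon z)$.

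**Constant success probability.** Run Algorithm 3 with $\Lambda=k+2$. The two failure events in the proof of Theorem 1.4 then have total probability at most $2e^{-4}$. Markov's inequality applied to (4) below gives a constant approximation with constant probability, for every $\Delta$. The expected number of queries is $O(nk^2/(\epsilon z)+k^2/\epsilon^2)$, which is $O(n)$ in the example of Section 1.

## B. Missing Proofs in Section 3

**Proof of Lemma 3.1.** Discarding the $z$ singletons and opening one center in each other class costs at most $n$.

Planting changes the distance of a pair only in two cases: both points lie in one $H_i$, or the pair had distance 1 and meets $H$. A run that misses queries no such pair. The two runs therefore coincide and return the same set $C$.

All points of $H$ and at least $z-m$ singletons are at distance $\Delta$ from $C$. Their number is at least $|H|+z-m>(1+\epsilon)z$, so one of them is not discarded. □

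**Proof of the lower bounds in Theorem 1.1.** Assume $m\le z/2$, and let $h$ be an integer with $\epsilon z+m<h\le3z$. The base instance has a pool $V$ of $z+h$ singletons. The other points are split as evenly as possible into $k-1$ classes. Plant one uniformly random $h$-subset $H\subseteq V$.

Fix a run on the base instance. It misses whenever $H$ avoids its centers, which has probability at least
$$\prod_{i=0}^{m-1}\frac{z-i}{z+h-i}\ge(1+2h/z)^{-m}.$$
Average Lemma 3.1 over $H$ and the random bits. This gives $(1+2h/z)^{-m}\Delta^2\le\rho n$, and hence
$$(1+2h/z)^m\ge\Delta. \tag{2}$$

Take $h=\epsilon z+2m$. Then (2) gives $2\epsilon m+4m^2/z\ge\ln\Delta$. One of the two terms is at least $\frac12\ln\Delta$, which proves the first bound.

For the second bound, take $h=3z$, so that (2) reads $7^m\ge\Delta$. It remains to check the size assumption. Since $n\ge(3k+1)z$, the planted instance has $k$ classes of size at least $3z$, and $z$ singletons. A cluster meeting two classes costs at least $\Delta^2/2>n$, so every optimal cluster lies within one class. To cover $n-z$ points, the optimal clusters must be exactly the $k$ large classes. □

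**Proof of Lemma 3.2.** Let $F'$ consist of $F$ and all vertices of degree greater than $M/(8b)$. Then $|F'|\le f+16qb/M\le M/8$.

Generate the sets one after another by drawing $h$ vertices without replacement. Call an undrawn vertex *blocked* if it lies in $F'$ or is adjacent to a vertex already drawn into the current set. It suffices to bound from below the probability that no blocked vertex is drawn.

Consider the modified process that always draws uniformly among the undrawn, unblocked vertices. At each step, at least $M/2$ vertices are undrawn and at most $M/8+b\cdot M/(8b)=M/4$ are blocked. Thus at least $M/4$ choices remain. Also, the blocked fraction $\beta_i$ of the undrawn vertices at step $i$ is at most $1/2$.

Each vertex drawn by the modified process has expected degree at most $2q/(M/4)=8q/M$. Hence
$$\mathbb E\beta_i\le\frac{|F'|+8qb/M}{M/2}\le\frac{2\phi}{M}.$$

For a sequence with no blocked draw, its original probability is its modified probability times $\prod_i(1-\beta_i)$. We have $1-\beta\ge e^{-2\beta}$ on $[0,1/2]$. By Jensen's inequality, the probability of no blocked draw is
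$$\mathbb E\prod_{i=1}^h(1-\beta_i)\ge\exp\Big(-2\sum_i\mathbb E\beta_i\Big)\ge\exp(-4h\phi/M).\qquad\square$$

**Proof of Lemma 3.3.** Call $x\in V$ *fresh* if it has appeared in fewer than $K/2$ queries, all answered $\Delta$. Suppose the next query involves a fresh point $x$. Condition on the random bits, the previous answers and the classes of all other points. The class of $x$ is then uniform among the classes containing none of its previous query partners, and there are more than $K/2$ of these. So the answer is 1 with probability at most $2/K$.

Each query has two endpoints. In expectation, at most $4Q/K$ points therefore receive an answer 1 while fresh. Every other point that receives an answer 1 appears in at least $K/2$ queries. The expected number of those points is also at most $4Q/K$. □

**Proof of Theorem 1.2.** Let $Q$ bound the expected number of queries on partition instances, and let $\mu=\min\{1,\ln\Delta/s\}$. Set
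$$r=\lfloor k/2\rfloor,\qquad b=\lfloor s/r\rfloor+1,\qquad h=rb.$$
Since $s\ge k$ and $r\ge k/3$, we have $s<h\le2s$ and $b\le6s/k$. We use two base instances, each with a pool $V$ of $M$ points.

- **Instance I.** There are $z$ singletons outside the pool. The $M=n-z$ pool points are assigned independently and uniformly to $K=k-r\ge k/2$ classes.
- **Instance II**, used only when $s\le z/16$. The pool consists of $M=z+h$ singletons, and all other points form one class.

In both cases $h\le M/2$. Plant $r$ uniformly random disjoint $b$-subsets of $V$, independently of everything else. The hypotheses of Lemma 3.1 hold.

For a run on the base instance, let $G$ be the graph of queries inside $V$. Let $F$ consist of the pool points that are centers or receive an answer 1. By Markov's inequality and Lemma 3.3, with probability at least $1/2$ the graph has at most $q=4Q$ edges and $|F|\le f$. Here $f=m+64Q/k$ for Instance I and $f=m$ for Instance II. Put
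$$\phi=f+\frac{24qb}{M}\le f+\frac{576\,Qs}{kM}.$$

If $\phi\le M/8$, Lemmas 3.1 and 3.2 give $\frac12e^{-4h\phi/M}\Delta^2\le\rho n$. Since $\Delta\ge2\rho n$ and $h\le2s$, it follows that $\phi\ge M\ln\Delta/(8s)$. So in every case
$$\phi\ge M\mu/8. \tag{3}$$

For Instance I, we have $M\ge n/2$ and $s/M\le1/16$, so $\phi\le m+100Q/k$. The assumptions $m\le s\le n/32$ and $\ln\Delta\ge32ms/z$ give $m\le n\mu/32$. By (3),
$$Q\ge nk\mu/3200.$$

If $s>z/16$, then $kz^2/s\le8nk$ and the theorem follows. Otherwise we use Instance II. Now $m\le z\mu/16\le M\mu/16$, and (3) gives
$$Q\ge\frac{kM^2\mu}{9216\,s}\ge\frac{kz^2\mu}{9216\,s}.$$
The two bounds together prove the theorem. □

## C. Missing Proofs in Section 4

**Proof of Lemma 4.1.** Let $\delta_j=\mathrm{dist}(c_j^*,C)$ and
$$\Phi=\sum_{j\text{ bad}}|P_j^*|\min\{\delta_j^2,\theta\}.$$
At least half of the points $x\in P_j^*$ satisfy $d(x,c_j^*)\le2\,OPT_j/|P_j^*|$. If $P_j^*$ is bad, each such point has $\mathrm{dist}(x,C)\ge(1-\sqrt2/3)\delta_j\ge\delta_j/2$, and adding it makes the cluster good. The step therefore succeeds with probability at least $\Phi/(16z\theta)$. This is enough if $\Phi>\alpha z\theta/4$.

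Suppose instead that $\Phi\le\alpha z\theta/4$. For $x\in P_j^*$ we have $w(x)\le2d(x,c_j^*)+2\min\{\delta_j^2,\theta\}$. The outliers have total weight at most $z\theta$, so
$$z\theta\le\sum_{x\in N}w(x)\le20\,OPT+2\Phi\le20\,OPT+z\theta/2.$$
Thus $z\theta\le40\,OPT$. The bad clusters with $\delta_j^2>\theta$ contain at most $\Phi/\theta\le\alpha z$ points. After they and $Z^*$ are discarded, the cost is at most $20\,OPT+2\Phi\le40\,OPT$. This contradicts the hypothesis. □

**Proof of the upper bound in Theorem 1.1.** Let $\alpha=\max\{\epsilon,\sqrt{\Lambda/z}\}$ and $t=\lceil1024\Lambda/\alpha\rceil$. Then $t=O(\min\{\Lambda/\epsilon,\sqrt{z\Lambda}\})$.

Suppose first that $t\ge z$. Wei (2016) proved that, in any metric, $2k'$ steps of $D^2$-sampling have expected cost within a constant factor of the optimal $k'$-means cost. For $k'=k+z$, that optimum is at most $OPT$. This uses at most $4z$ centers.

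If $t<z$, then $\alpha\le1$. Start from an arbitrary point and make $t$ capped steps. The cost never increases, and the number of bad clusters can decrease at most $k$ times. By Lemma 4.1 and a Chernoff bound,
$$\Pr[\mathrm{cost}_{(1+\alpha)z}(C)>40\,OPT]\le\Pr[\mathrm{Bin}(t,\alpha/64)\le k]\le e^{-2\Lambda}\le\Delta^{-2}.$$
Lemma 2.1 then bounds the expected cost by $48\,OPT$. If $\alpha>\epsilon$, also open the $\lfloor\alpha z\rfloor\le t$ points farthest from $C$. The same cost bound then holds with only $z$ points discarded. □

**Proof of Lemma 4.2.** One attempt makes at most $2g|U|$ queries. Every point of $S$ is certified. For any other grouped point $x$, condition on the set $S\cup(G_x\setminus\{x\})$. A fixed nearest neighbor of $x$ in this set lies in $S$ with probability $g/(2g-1)>1/2$.

At least $2|U|/3$ points are grouped, so $\mathbb E|T|\ge|U|/3$. Since $|T|\le|U|$, an attempt succeeds with probability at least $1/9$.

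For each group and each $c\in C'$, mark a point of the group closest to $c$. At most $k|U|/g$ points are marked. Let $x\in T$ be unmarked, let $c$ be its nearest center in $C'$, and let $y\in G_x$ be the point marked for $c$. Then $y\ne x$, and
$$\mathrm{dist}(x,S)\le\mathrm{dist}(x,y)\le2\,\mathrm{dist}(x,c).\qquad\square$$

**Proof of Lemma 4.3.** *Queries.* In step 2, $|U|$ shrinks by a factor of at most $7/8$ per round, so the expected number of queries is $O(|X|k)$. If any round occurs, this step creates $O(k\log(|X|/k))$ anchors. The square of this number is $O(|X|k)$.

In step 3, $|U|$ shrinks by a factor of at most $3/4$ per round. If any round occurs, then $g\le n_0/2$ and the step makes $O(gn_0)$ queries in expectation. Including the remaining points, it leaves $O(g\log(n_0/g))$ anchors, and the square of this number is $O(gn_0)$. If no round occurs, at most $\min\{n_0,2g\}$ points remain.

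Including step 5, the total is
$$O\big(|X|k+n_0\min\{n_0,g\}\big)=O\big(|X|k+kn_0^2/(k+u)\big).$$

*Points removed in step 2.* Write $D=d(A,C')$. Let $U_i$ be the set at the start of round $i$, and let $\nu_i$ be the largest value of $d(x,a(x))$ among the points removed in that round.

At least $|U_i|/8$ certified points have $d(x,S)\ge\nu_i$. At most $|U_i|/32$ of them are exceptions in Lemma 4.2, and at most $z\le|U_i|/64$ lie outside $A$. So at least $|U_i|/16$ points of $A$ satisfy $4d(x,C')\ge\nu_i$.

For $\tau\ge0$, apply this to the first round with $\nu_i>\tau$, if there is one. Geometric decay gives
$$\sum_{i:\nu_i>\tau}|U_i|\le128\,\big|\{x\in A:4d(x,C')>\tau\}\big|.$$
Integrating over $\tau$ yields $\sum_i|U_i|\nu_i\le512D$. Round $i$ removes at most $|U_i|/4$ points, so the points removed in step 2 satisfy $\sum_xd(x,a(x))\le128D$.

*Points removed in step 3.* The exceptions of Lemma 4.2 number at most $4kn_0/g\le u$ in total. Let $A'$ be $A$ without these exceptions. Every other point of $A$ removed in this step has $d(x,a(x))\le4d(x,C')$. Hence
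$$\sum_{x\in A'}d(x,a(x))\le132D.$$

*The centers $\tilde C$.* Put $\ell(x)=\mathrm{dist}(x,C')+2\,\mathrm{dist}(x,a(x))$. If $x$ and $y$ have the same nearest center in $C'$, then $\widetilde{\mathrm{dist}}(x,y)\le\ell(x)+\ell(y)$. Partition $A'$ by nearest center, and let $\tilde C$ contain a point of smallest $\ell$ from each part. Then
$$\tilde d(A',\tilde C)\le4\sum_{x\in A'}\ell(x)^2\le4(2D+8\cdot132D)=\gamma D.$$
Finally, $(\tilde C,X\setminus A')$ is feasible in step 6, which gives the remaining inequality. □

**Proof of Theorem 1.3.** Run Algorithm 2 with $u=\min\{z,\epsilon z+m-k\}$. Add to $C_0$ any $\min\{m-k,|Z_0|\}$ points of $Z_0$. At most $(1+\epsilon)z$ points of $Z_0$ are left to discard. By Lemma 4.3 with $A=N$ and $C'=C^*$, the cost is always at most $\gamma\,OPT$.

Since $k+u=\min\{k+z,\epsilon z+m\}$, the expected number of queries is $O(nk+kz^2/(\epsilon z+m))$. □

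**Proof of Lemma 4.4.** Apply Lemma 4.3 to $Y$ with $A=Y\cap N$ and $C'=C^*$. Let $A'$ and $\tilde C$ be the resulting sets, and let $D=d(Y\cap N,C^*)$. Delete the at most $\Lambda$ points of $A\setminus A'$. The points outside $Z_0$ cost at most $\gamma D$.

Assign the points of $A'\cap Z_0$ to their nearest centers in $\tilde C$ under $\widetilde{\mathrm{dist}}$. For each $c\in\tilde C$, delete the $b-1$ assigned points closest to $c$, or all of them if there are fewer. This deletes at most $k(b-1)\le\Lambda$ points.

Let $x$ be a surviving point assigned to $c$. Its ball in step 4 has radius $r_x\le2\,\widetilde{\mathrm{dist}}(x,c)$. That ball is either kept or meets a kept ball of radius at most $r_x$. Hence
$$\mathrm{dist}(x,C_1)\le2r_x\le4\,\widetilde{\mathrm{dist}}(x,c).$$
The surviving points of $Z_0$ therefore cost at most $16\gamma D$. □

**Proof of Lemma 4.5.** Let $W_j$ be the maximum of $p|B|/2-|B\cap Y|$ over the prefixes $B$ of $P_j^*$. Since $e^{p/2}(1-p+p/e)\le1$, the quantity $\exp(p|B|/2-|B\cap Y|)$ is a nonnegative supermartingale as $B$ grows. The maximal inequality gives $\Pr[W_j\ge t]\le e^{-t}$, and hence $\mathbb E\,e^{W_j/2}\le2$.

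The variables $W_j$ are independent, so
$$\Pr\Big[\sum_jW_j>4\Lambda\Big]\le2^ke^{-2\Lambda}\le\Delta^{-2}.\qquad\square$$

**Proof of Theorem 1.4.** The case $p\ge1$ follows from Theorem 1.3 with $m=k$. Assume $p<1$. Then $z'=O(\Lambda/\epsilon)$, so $|C_1|\le|Z_0|/b=O(k/\epsilon)$. By Lemma 4.3, the expected number of queries is
$$O(pnk+k\Lambda/\epsilon^2)=O\big(p(nk+kz/\epsilon)\big).$$

A Chernoff bound gives $\Pr[|Y\cap Z^*|>z']\le e^{-4\Lambda}\le\Delta^{-2}$. By Lemma 2.1, this event and the failure of Lemma 4.5 together contribute at most $16\,OPT$ to the expected cost. Suppose that neither occurs.

Let $\delta_j=\mathrm{dist}(c_j^*,C)$, and consider the prefixes
$$B_j=\{x\in P_j^*:\mathrm{dist}(x,c_j^*)<\delta_j/2\}.$$
Every $x\in P_j^*\setminus B_j$ has $d(x,C)\le9\,d(x,c_j^*)$. Every $x\in B_j$ has $\delta_j^2/4\le d(x,C)\le9\delta_j^2/4$. Give each point of $B_j$ the value $\delta_j^2$.

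For $\tau\ge0$, apply Lemma 4.5 to the prefixes with $\delta_j^2>\tau$. Since $\epsilon z=12\Lambda/p$,
$$\sum_{j:\delta_j^2>\tau}|B_j|-\epsilon z\le\frac2p\Big(\sum_{j:\delta_j^2>\tau}|B_j\cap Y|-2\Lambda\Big).$$
Take positive parts and integrate over $\tau$. By (1), the left side becomes the total value of $\bigcup_jB_j$ after its $\epsilon z$ largest values are deleted. By (1) and Lemma 4.4, the right side becomes at most $\frac2p\cdot4\cdot17\gamma\,d(Y\cap N,C^*)$. Discarding these $\epsilon z$ points and $Z^*$, we obtain
$$\mathrm{cost}_{(1+\epsilon)z}(C)\le9\,OPT+\frac{306\gamma}{p}\,d(Y\cap N,C^*). \tag{4}$$
Since $\mathbb E[d(Y\cap N,C^*)]=p\cdot OPT$, the expected cost is at most $(25+306\gamma)\,OPT$. □
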